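\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Law of Robustness for Additive Fine-Tuning with ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sohn, Kwon, An and Lee showed that a ReLU side network can change $N$ labels among $K$ samples with $\Theta(N)$ neurons if it has 2 layers, and with $\Theta(\sqrt N)$ neurons if it has 3, independently of $K$. We show that both rates fail once the Lipschitz constant of the side network is limited to $L=K^\beta$, for any fixed $\beta<1$. For Gaussian inputs in $\R^d$ and large $K$, we determine the 2-layer trade-off with its sharp constant. When $\ln K\ll d\ll N\ln K$, the minimum number of neurons is
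\[
(2+o(1))\,\frac Nd\,\min\{\ln K,\ 3\ln(K/L)\}.
\]
Below the threshold $d=2\ln(K/L)$, changing a single label takes $K^{\Omega(1)}$ neurons. For 3-layer networks in fixed dimension $d\ge2$, the cost jumps from $O(\sqrt N)$ to $\Theta(N)$ as $\beta$ drops below $1$. A fourth layer restores the rate $O(\sqrt N)$. The lower bounds rest on a structure theorem for shallow networks that vanish outside a set of small Gaussian measure.
\end{abstract}

\section{Introduction}

Memorization results say how many neurons are needed to fit a finite dataset \citep{baum1988,yun2019}. Laws of robustness say how many more are needed when the network must also have a small Lipschitz constant \citep{bubeck2021law,bubeck2021universal,shmalo2026}. Both usually concern datasets in which every label carries information.

In fine-tuning, most labels only have to stay as they are. \citet{sohn2024} model this by adding a side network $g$ to a frozen pre-trained model. Given samples $x_1,\dots,x_K\in\R^d$, a set $T\subseteq[K]$ of size $N$ and corrections $z_i$, they require
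\begin{equation}\label{eq:ft}
g(x_i)=z_i\quad(i\in T),\qquad g(x_i)=0\quad(i\in[K]\setminus T).
\end{equation}
We call the samples in $T$ \emph{edited} and the others \emph{retained}. Their bounds on the fine-tuning capacity (FTC) show that $3N+1$ neurons suffice with 2 layers, and $O(\sqrt N)$ with 3 layers, whatever the number of retained samples.

Their networks achieve this with spikes thin enough to pass between the retained samples, so they become steeper as $K$ grows. In dimension $d\ge2$, the data do not force spikes this thin. For Gaussian samples in fixed dimension, the distance from an edited sample to its nearest neighbor is about $K^{-1/d}$, whereas the gaps in a one-dimensional projection are about $K^{-1}$. One may therefore hope to keep the neuron counts and greatly reduce the slope. We show that this is impossible. Our results concern Gaussian samples, as in the experiments of \citet{sohn2024}, a Lipschitz budget $L=K^\beta$, and $K$ larger than a fixed power of $Nd$.

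\begin{itemize}
\item For 2-layer networks, Theorem~\ref{thm:two} gives matching lower and upper bounds on the number of neurons. In high dimension it is $(2+o(1))(N/d)\min\{\ln K,3\ln(K/L)\}$. Thus the cost grows with $K$, and raising $L$ saves nothing to first order until $L=K^{2/3}$. In low dimension the cost is at least a power of $K$, even for $N=1$.
\item For 3-layer networks in fixed dimension $d\ge2$, Theorem~\ref{thm:three} shows that $O(\sqrt N)$ neurons suffice if $\beta>1$, while $\Theta(N)$ are necessary and sufficient if $1/d<\beta<1$. With 4 layers, $O(\sqrt N)$ neurons suffice for all $\beta>1/d$ (Proposition~\ref{prop:four}).
\item Both lower bounds come from Theorem~\ref{thm:structure}. It says that a Lipschitz 2-layer network whose support has small measure can be large only in a remote half-space, or in a less remote one that occupies three neurons.
\end{itemize}

\section{Related Works}

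\paragraph{Fine-Tuning}
The additive model is motivated by side-tuning \citep{zhang2020}. The closest work to ours is \citet{sohn2024}, whose bounds are for worst-case samples and unrestricted weights. We do not know of an earlier lower bound for \eqref{eq:ft} that relates the neuron count, the Lipschitz constant and the number of retained samples.

\paragraph{Memorization}
\citet{baum1988} fitted $d$ samples at a time with a thin slab. \citet{bubeck2020} adapted this to ReLU networks and real labels, and sketched why that particular construction has large weights. We use a variant of their slab, and our lower bound applies to every 2-layer construction. We also cut off groups of samples with single hyperplanes. The group size $d/(2\ln K)$ corresponds to the weak neighborliness threshold of Gaussian polytopes \citep{donoho2009}. Our $O(\sqrt N)$ constructions use the grouping idea of \citet{yun2019}.

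\paragraph{Robustness}
\citet{bubeck2021law} conjectured that a 2-layer network with $m$ neurons fitting $K$ random labels on the sphere has Lipschitz constant $\Omega(\sqrt{K/m})$. Up to logarithms, this was proved for polynomially bounded weights by \citet{bubeck2021universal} and for ReLU networks with arbitrary weights by \citet{shmalo2026}. Those bounds are proportional to the amount by which the training error beats the noise level. In \eqref{eq:ft} the zero network already has mean squared error at most $N/K$, so they are vacuous in our range $N\le\sqrt K$. We obtain Lipschitz lower bounds $K^\beta$ for every $\beta<1$. We borrow from \citet{shmalo2026} the observation that the Lipschitz constant bounds the coefficient of each kink.

\paragraph{Localization and Depth}
Shallow networks cannot represent compactly supported bumps in dimension at least two \citep{wang2019,ongie2020}. Theorem~\ref{thm:structure} is a quantitative result of this kind for Gaussian measure. Grouping nearly identical neurons and probing them along a random line are ideas from learning theory \citep{chen2021}. Our 3-layer proof finds a point near which the first layer is almost entirely affine. This follows \citet{safran2024} and \citet{safran2026}, who combined it with general position to separate depths 3 and 4 for designed target functions.

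\section{Lipschitz Fine-Tuning Capacity}

Let $\sigma(t)=\max\{t,0\}$. As in \citet{sohn2024}, a $p$-layer network has $p-1$ fully connected hidden ReLU layers and an affine output, and only hidden neurons are counted. We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure and $\varphi$ for the standard normal density on $\R$.

\begin{definition}[Lipschitz FTC]
Fix $T\subseteq[K]$ with $|T|=N\ge1$ and corrections with $1/2\le|z_i|\le1$. Draw $x_1,\dots,x_K$ independently from $\gamma$. Then $m_p^\star$ is the least number of neurons in a $p$-layer network that is $L$-Lipschitz on $\R^d$ and satisfies \eqref{eq:ft}. It is $\infty$ if there is no such network.
\end{definition}

Throughout, $L=K^\beta$ for a fixed $\beta>0$. We write w.h.p.\ for ``with probability tending to one as $K\to\infty$, uniformly in the admissible $N$, $d$ and $z$''. In proofs, $K$ is assumed large. Put
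\begin{equation}\label{eq:R}
R=2\sqrt d+2\sqrt{\ln K}+3,\qquad \kappa=\sqrt{2\ln(2N\ln K)}.
\end{equation}
If $N\le K^c$ for a fixed $c>0$, then $\kappa\le\sqrt{3c\ln K}$.

\begin{lemma}\label{lem:sample}
Let $N\le K/2$. There is an absolute constant $C_0$ such that the following hold w.h.p.
\begin{enumerate}
\item $|x_i|\le R-1$ for all $i\in[K]$, and $|x_i|\le\sqrt d+\kappa$ for all $i\in T$.
\item For every unit vector $w$ and every $\tau>\kappa$, at most $d/(\tau-\kappa)^2$ edited samples satisfy $|w\cdot x_i|\ge\tau$.
\item For every $m\ge1$, every 2- or 3-layer network $g$ with at most $m$ neurons that vanishes on the retained samples satisfies $\gamma(g\ne0)\le C_0m^4d^2(\ln K)/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Gaussian concentration gives $\gamma(|x|>\sqrt d+u)\le e^{-u^2/2}$, and a union bound gives Part 1.

A signed sum of $s$ distinct edited samples has law $\mathcal N(0,sI_d)$, so its norm exceeds $\sqrt{sd}+\kappa s$ with probability at most $(2N\ln K)^{-s}$. There are at most $(2N)^s$ such sums, so w.h.p.\ this happens for no sum and no $s$. If $s$ edited samples satisfy $|w\cdot x_i|\ge\tau$, it follows that $s\tau\le\sqrt{sd}+\kappa s$. This is Part 2.

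A class of sets with $n_1$ real parameters, in which membership is decided by $n_2$ arithmetic operations and comparisons, has VC dimension $O(n_1n_2)$ \citep{goldberg1995}. For the sets $\{g\ne0\}$, both numbers are $O(m^2d)$. By the $\eps$-net theorem \citep{blumer1989}, with probability at least $1-n^{-2}$, every set in a class of VC dimension $V$ that misses $n$ independent samples has measure $O(V\ln n/n)$. Take $n=K-N$ and a union bound over $m\le K$. For $m>K$, Part 3 is trivial.
\end{proof}

Our constructions use the following identity, which is checked by considering the position of $a$ relative to $-|b|$, $0$ and $|b|$:
\begin{equation}\label{eq:tent}
\sigma(|b|-|a|)=\sigma(a+b)+\sigma(a-b)-2\sigma(a).
\end{equation}

\section{Lipschitz FTC of 2-layer ReLU Networks}

For $0<\beta<1$ and $u>0$, define
\[
M(u)=\min\left\{\frac{N}{\lfloor u\rfloor},\ \frac{3N}{\lfloor u/(1-\beta)\rfloor}\right\},\qquad D=\frac{d}{2\ln K},
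\]
where division by zero gives $\infty$.

\begin{theorem}\label{thm:two}
Fix $\beta,\eps\in(0,1)$. There is $c>0$ such that, if $Nd\le K^c$, then w.h.p.
\[
\min\{M((1+\eps)D),\ K^c\}\ \le\ m_2^\star\ \le\ M((1-\eps)D)+6.
\]
\end{theorem}

Sections~\ref{sec:two-lower} and~\ref{sec:two-upper} contain the proof.

\begin{remark}
The networks in the upper bound have the form $\sum_ja_j\sigma(w_j\cdot x+b_j)$ with $\sum_j|a_j||w_j|\le L$. So the theorem also holds if this weight norm is constrained in place of the Lipschitz constant. With no constraint, $3N/d+6$ neurons suffice almost surely: use the slabs of Section~\ref{sec:two-upper} with groups of size $d$ and a sufficiently large $\lambda$.
\end{remark}

\begin{corollary}\label{cor:two}
Fix $\beta,\eps\in(0,1)$ and suppose that $Nd=K^{o(1)}$. The following hold w.h.p.
\begin{enumerate}
\item If $\ln K=o(d)$ and $d=o(N\ln K)$, then
\[
m_2^\star=(2+o(1))\,\frac Nd\,\min\{\ln K,\ 3\ln(K/L)\}.
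\]
\item If $d\ge(2+\eps)\ln(K/L)$, then $m_2^\star\le3N+6$. If $d\le(2-\eps)\ln(K/L)$, then $m_2^\star\ge K^{\Omega(1)}$, even for $N=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $D/(1-\beta)=d/(2\ln(K/L))$, and every finite value of $M$ is at most $3N\le K^c$. In Part 1, $D\to\infty$ and $N/D\to\infty$, so the floors and the additive constant are negligible. Let the parameter $\eps$ of Theorem~\ref{thm:two} tend to zero. For Part 2, apply the theorem with $\eps/4$. In the first case the second floor in the upper bound is positive. In the second case both floors in the lower bound vanish.
\end{proof}

\subsection{Proof of Lower Bound on $m_2^\star$}\label{sec:two-lower}

Use $\sigma(u)=\sigma(-u)+u$ and positive homogeneity, and merge neurons that have the same hyperplane. This puts any 2-layer network with at most $m$ neurons in the form
\begin{equation}\label{eq:normal}
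g=A+\sum_{j\in J}a_j\sigma(\ell_j),\qquad \ell_j(x)=w_j\cdot x-t_j.
\end{equation}
Here $A$ is affine, $|J|\le m$, $a_j\ne0$, $|w_j|=1$, $t_j\ge0$, and the hyperplanes $\{\ell_j=0\}$ are distinct.

The next theorem and lemma are deterministic, and $R$ may be any number satisfying their hypotheses.

\begin{theorem}\label{thm:structure}
Let $d,m,L\ge1$ and $\delta>0$. Suppose that $R\ge2\sqrt d+1$, that $\sqrt{2\ln(2m)}\le\tau_2\le\tau_1\le R-3$, and that
\begin{equation}\label{eq:tau}
\varphi(\tau_1+2)\ge2^{11}m^4R^2\delta,\qquad \varphi(\tau_2+2)\ge2^{11}m^4R^2L\delta.
\end{equation}
Let $g$ have the form \eqref{eq:normal}, be $L$-Lipschitz on $\{|x|\le R\}$, and satisfy $\gamma(g\ne0)\le\delta$. Call $j$ \emph{outer} if $t_j>\tau_1$ and \emph{inner} otherwise. Then every $x$ with $|x|\le R-1$ and $|g(x)|\ge1/4$ satisfies one of the following.
\begin{enumerate}
\item[(a)] $|w_j\cdot x|\ge\tau_1-1$ for some outer index $j$.
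\item[(b)] $|w_j\cdot x|\ge\tau_2-1$ for three distinct inner indices $j$.
\end{enumerate}
In particular, $|g(0)|<1/4$.
\end{theorem}

The idea is that a hyperplane passing through a well-populated region must be cancelled exactly by nearby hyperplanes. To measure nearness, give affine functions the norm $\|w\cdot x-t\|=(|w|^2+t^2)^{1/2}$, which is their $L^2(\gamma)$ norm. For $\rho>0$, join $j,k\in J$ by an edge if $\min\{\|\ell_j-\ell_k\|,\|\ell_j+\ell_k\|\}\le\rho$. We call the connected components \emph{$\rho$-clusters}.

\begin{lemma}[Exact cancellation]\label{lem:cancel}
Let $g$ have the form \eqref{eq:normal}, with $\gamma(g\ne0)\le\delta$. Suppose that
\[
0\le\tau\le R-3,\qquad 0<\rho\le\frac1{8m^2R},\qquad 64m^2R\delta\le\rho\,\varphi(\tau+2).
\]
If $t_j\le\tau$ and $P$ is the $\rho$-cluster of $j$, then there are signs $e_k\in\{\pm1\}$, with $e_j=1$, such that
\[
\|e_k\ell_k-\ell_j\|\le m\rho\quad(k\in P),\qquad \sum_{k\in P}a_ke_k\ell_k\equiv0.
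\]
Consequently $|P|\ge3$.
\end{lemma}

\begin{proof}
Choose the signs along a spanning tree of $P$ rooted at $j$. The triangle inequality gives the first claim. Replacing $\ell_k$ by $e_k\ell_k$ in \eqref{eq:normal} changes only $A$, so we absorb the signs into $\ell_k$ and $w_k$.

The hyperplanes of $g$ divide $\R^d$ into open cells. Call a cell \emph{null} if $g$ vanishes identically on it, and let $\Omega$ be the complement of the union of the null cells. It differs from $\{g\ne0\}$ by a set of measure zero, so $\gamma(\Omega)\le\delta$.

Put $w=w_j$, $t=t_j$ and $\eta=\rho/(16m^2R)$. Consider the line $s\mapsto y+sw$, where $y$ is a standard Gaussian vector in $w^\perp$. For $k\in P$ we have $w_k\cdot w\ge1-m\rho\ge1/2$. So $\ell_k$ increases along the line and vanishes at a unique parameter $s_k$. We show that each of the following fails with probability at most $1/4$.
\begin{enumerate}
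\item[(i)] $|s_k-t|\le1$ for all $k\in P$.
\item[(ii)] The set $\{s\in[t-2,t+2]:y+sw\in\Omega\}$ has Lebesgue measure less than $\eta$.
\item[(iii)] $|\ell_i(y+s_kw)|>\eta$ for all $k\in P$ and $i\in J\setminus P$.
\end{enumerate}

For (i), since $\ell_j(y+tw)=0$,
\[
\E|s_k-t|\le2\,\E|(\ell_k-\ell_j)(y+tw)|\le2\sqrt{1+t^2}\,\|\ell_k-\ell_j\|\le2Rm\rho\le\frac1{4m}.
\]
Apply Markov's inequality and a union bound.

For (ii), Fubini's theorem bounds the expected measure by $\delta/\varphi(\tau+2)\le\eta/4$. Apply Markov's inequality again.

For (iii), let $\mu=(w_i\cdot w)/(w_k\cdot w)$ and $r=\|\ell_i-\mu\ell_k\|$. The function $\ell_i-\mu\ell_k$ is constant in the direction $w$. Hence $Y=\ell_i(y+s_kw)=(\ell_i-\mu\ell_k)(y)$ is a possibly degenerate Gaussian variable with $\E Y^2=r^2$. Since $w_i$ and $w_k$ are unit vectors, $\bigl|1-|\mu|\bigr|\le r$. Let $e$ be the sign of $\mu$, with $e=1$ if $\mu=0$. As $i\notin P$,
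\[
\rho<\|\ell_i-e\ell_k\|\le r(1+\|\ell_k\|)\le r(\tau+3)\le rR.
\]
We claim that $\Pr(|Y|\le\eta)\le4\eta/r$. We may assume $\eta\le r/4$. If the standard deviation of $Y$ is at least $r/2$, its density is at most $1/r$ everywhere. Otherwise $|\E Y|\ge3r/4$, so $[-\eta,\eta]$ lies at distance at least $r/2$ from the mean. At that distance every Gaussian density is at most $2\varphi(1)/r\le1/r$, and a constant $Y$ has no mass there. This proves the claim. Each pair $(i,k)$ therefore fails with probability at most $4\eta R/\rho=1/(4m^2)$, as required.

Fix a $y$ satisfying (i)--(iii), and let
\[
U=\bigcup_{k\in P}[s_k-\eta,s_k+\eta]\subseteq[t-2,t+2].
\]
By (iii), no $\ell_i$ with $i\notin P$ vanishes on $y+Uw$. Let $I$ be a connected component of $U$, and let $P_I=\{k\in P:s_k\in I\}$. The interval $I$ extends for a length $\eta$ to the left and to the right of all $s_k$ with $k\in P_I$. By (ii), each of these two end pieces contains a parameter whose point lies in a null cell. Between these two points, the functions $\ell_k$ with $k\in P_I$ change from negative to positive, and all the others keep their signs. So the affine formulas for $g$ on the two cells differ by $\sum_{k\in P_I}a_k\ell_k$. Both formulas are identically zero, and hence so is this sum. Summing over $I$ proves the second claim.

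Finally, the $a_k$ are nonzero and no two $\ell_k$ are proportional. A vanishing sum thus has at least three terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
We use two scales, $\rho_1=1/(32m^2R)$ and $\rho_2=\rho_1/L$. By \eqref{eq:tau}, Lemma~\ref{lem:cancel} applies to both $(\tau_1,\rho_1)$ and $(\tau_2,\rho_2)$. Let $B=\{|x|\le R-1\}$. On $B$, every affine function $u$ satisfies $|u(x)|\le R\|u\|$.

\emph{Step 1: neurons with small bias contribute little.}
Call a $\rho_2$-cluster $P$ \emph{central} if it contains an index $j$ with $t_j\le\tau_2$. For each central cluster, fix such a $j$, take the signs from the lemma, and set $g_P=\sum_{k\in P}a_k\sigma(e_k\ell_k)$. Then
\begin{equation}\label{eq:split}
g=A'+\sum_{P\text{ central}}g_P+\sum_{j\in J'}a_j\sigma(\ell_j),
\end{equation}
where $A'$ is affine and $t_j>\tau_2$ for all $j\in J'$.

By exact cancellation, $g_P(x)=0$ if the numbers $e_k\ell_k(x)$ are all nonnegative or all nonpositive. For $x\in B$ these numbers lie in an interval of length $2m\rho_2R$. Therefore
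\begin{equation}\label{eq:thin}
x\in B,\quad g_P(x)\ne0\qquad\Longrightarrow\qquad|\ell_k(x)|\le2m\rho_2R\quad\text{for all }k\in P.
\end{equation}
Each hyperplane of a central cluster has $t_k\le\tau_2+1<R$. It thus has a point in $\{|x|<R\}$ that lies on no other hyperplane of $g$. The gradient of $g$ jumps by $a_kw_k$ there, so $|a_k|\le2L$. It follows that
\begin{equation}\label{eq:small}
\sum_{P\text{ central}}|g_P(x)|\le m\cdot2L\cdot2m\rho_2R=\frac18\qquad(x\in B).
\end{equation}

\emph{Step 2: $A'=0$.}
The complement of $B$ has measure at most $1/4$, since $\E|x|^2=d$ and $R-1\ge2\sqrt d$. By \eqref{eq:thin} and $\varphi\le1/2$, the part of $B$ on which some $g_P$ is nonzero has measure at most $2m^2\rho_2R\le1/16$. The half-spaces $\{\ell_j>0\}$ with $j\in J'$ have total measure at most $me^{-\tau_2^2/2}/2\le1/4$. Also $\gamma(g\ne0)\le\delta\le2^{-11}$. These bounds sum to less than one. So $A'$ vanishes on a set of positive measure, and hence everywhere.

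\emph{Step 3: the remaining neurons.}
Let $x\in B$ and $|g(x)|\ge1/4$. By \eqref{eq:split} and \eqref{eq:small}, some $j\in J'$ satisfies $w_j\cdot x>t_j>\tau_2$. If $j$ is outer, (a) holds. Otherwise, apply Lemma~\ref{lem:cancel} to the $\rho_1$-cluster of $j$. It has at least three members. Since $m\rho_1R\le1/2$, each member $k$ satisfies
\[
|w_k\cdot x|\ge t_j-\tfrac12,\qquad t_k\le t_j+\tfrac12.
\]
If some member is outer, these inequalities give (a). If all are inner, they give (b).

The last assertion of the theorem holds because $\tau_2\ge\sqrt{2\ln2}>1$.
\end{proof}

\paragraph{Proof of the lower bound in Theorem~\ref{thm:two}.}
Work on the event of Lemma~\ref{lem:sample}, with $R$ as in \eqref{eq:R}. Suppose that an $L$-Lipschitz network $g$ with at most $m=\lfloor K^c\rfloor$ neurons satisfies \eqref{eq:ft}. Then $\gamma(g\ne0)\le\delta:=C_0m^4d^2(\ln K)/K$, and
\[
2^{11}m^4R^2\delta\le K^{-1+11c+o(1)}.
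\]
If $13c<1-\beta$, the hypotheses of Theorem~\ref{thm:structure} therefore hold with
\[
\tau_1=\sqrt{2(1-12c)\ln K},\qquad \tau_2=\sqrt{2(1-\beta-12c)\ln K}.
\]
So every edited sample satisfies (a) or (b). Recall that $\kappa\le\sqrt{3c\ln K}$. For $c$ small in terms of $\beta$ and $\eps$,
\[
\tau_1-1-\kappa\ge\sqrt{\frac{2\ln K}{1+\eps}},\qquad
\tau_2-1-\kappa\ge\sqrt{\frac{2(1-\beta)\ln K}{1+\eps}}.
\]
By Lemma~\ref{lem:sample}.2, an outer index appears in (a) for at most $n_1=\lfloor(1+\eps)D\rfloor$ edited samples. An inner index appears in (b) for at most $n_2=\lfloor(1+\eps)D/(1-\beta)\rfloor$ of them. Hence
\[
N\le n_1\cdot\#\{\text{outer indices}\}+\frac{n_2}{3}\cdot\#\{\text{inner indices}\}\le|J|\max\{n_1,n_2/3\}.
\]
If $n_1=n_2=0$, no such $g$ exists. Otherwise $g$ has at least $|J|\ge M((1+\eps)D)$ neurons.\qed

\subsection{Proof of Upper Bound on $m_2^\star$}\label{sec:two-upper}

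We give one construction for each term of $M$. Let $b\in\{1,1-\beta\}$ and $s=\lfloor(1-\eps)D/b\rfloor$. We may assume $s\ge1$, since otherwise the corresponding term is infinite. Partition $T$, independently of the samples, into at most $N/s+2$ nonempty groups of size at most $s$, each with corrections of a single sign.

For a group $S$, let $X_S$ be the $|S|\times d$ matrix of its samples. Its smallest singular value is at least $\sqrt d-\sqrt{|S|}-\kappa$, except with probability $e^{-\kappa^2/2}$ \citep[Theorem II.13]{davidson2001}. W.h.p.\ this holds for all groups. Since $d/s\ge2b\ln K/(1-\eps)$ and $1/(1-\eps)>1+\eps$, for small $c$ this singular value divided by $\sqrt{|S|}$ is at least
\[
\sqrt{d/s}-1-\kappa\ \ge\ \tau:=\sqrt{2b(1+\eps)\ln K}.
\]
Let $u$ and $v$ be the minimum-norm solutions of $u\cdot x_i=1$ and $v\cdot x_i=|z_i|$ for $i\in S$. They depend only on the samples in $S$, and $|u|,|v|\le1/\tau\le1$. Put $\lambda=L/(6N)$ and define
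\[
g_S(x)=
\begin{cases}
\sigma\bigl(v\cdot x+\lambda(u\cdot x-1)\bigr)&\text{if }b=1\quad\text{(a cap)},\\[2pt]
\sigma\bigl(|v\cdot x|-\lambda|u\cdot x-1|\bigr)&\text{if }b=1-\beta\quad\text{(a slab)}.
\end{cases}
\]
A cap uses one neuron, and a slab uses three by \eqref{eq:tent}. In both cases $g_S(x_i)=|z_i|$ for $i\in S$. Let $g$ be the sum of the $g_S$, each taken with the sign of its group. If $2c<\beta$, then $\lambda\ge1$ and the weight norm of $g$ is at most $N(4\lambda+2)\le L$. So $g$ is $L$-Lipschitz.

It remains to show that $g_S(x_i)=0$ for $i\notin S$. W.h.p.\ all samples have norm at most $R$, and then $|v\cdot x_i|\le R$. Put $\theta=R/\lambda\le K^{-\beta+2c}$. Given the samples in $S$, the variable $u\cdot x_i$ is a centered Gaussian with standard deviation at most $1/\tau$.

A cap can be nonzero at $x_i$ only if $u\cdot x_i>1-\theta$. This has probability at most
\[
e^{-\tau^2(1-\theta)^2/2}=K^{-1-\eps+o(1)}.
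\]
A slab can be nonzero only if $|u\cdot x_i-1|<\theta$. Since $t\varphi((1-\theta)t)$ decreases for $t\ge\tau$, this has probability at most
\[
2\theta\tau\,\varphi((1-\theta)\tau)\le K^{-1-\eps(1-\beta)+2c+o(1)}.
\]
There are at most $NK\le K^{1+c}$ pairs $(S,i)$. If $3c<\eps(1-\beta)$, a union bound shows that $g$ satisfies \eqref{eq:ft} w.h.p. It has at most $N/s+2$ neurons when $b=1$, and at most $3N/s+6$ when $b=1-\beta$.\qed

\section{Lipschitz FTC of 3-layer ReLU Networks}

From now on the dimension is fixed. For $\beta<1/d$, w.h.p.\ a given edited sample has a retained sample at distance less than $1/(2L)$, and then no $L$-Lipschitz function satisfies \eqref{eq:ft}. We therefore take $\beta>1/d$.

\begin{theorem}\label{thm:three}
Fix $d\ge2$ and $\beta>1/d$. There is $c>0$ such that, if $N\le K^c$, the following hold w.h.p.
\begin{enumerate}
\item If $\beta>1$, then $m_3^\star\le10\lceil\sqrt N\rceil$.
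\item If $\beta<1$, put $q=\lceil1/\beta\rceil-1$ and $k=\lfloor1/\beta\rfloor+1$. Then
\[
\frac{qN}{d}\ \le\ m_3^\star\ \le\ (2k+3)\left(\frac{N}{d-k+1}+2\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In Part 2 we have $1\le q<k\le d$ and $q\beta<1<k\beta$. In particular, $m_3^\star=\Theta(N)$. For $2/d\le\beta<1$, the dependence on $\beta$ and $d$ is also tight up to absolute constants when $N\ge d$:
\[
\frac{N}{2\beta d}\le m_3^\star\le\frac{14(N+d)}{\beta d}.
\]
\end{remark}

\subsection{Proof of Lower Bound on $m_3^\star$}

We find an edited sample that is close to few first-layer hyperplanes. On slices parallel to those hyperplanes the network has only two layers, so Theorem~\ref{thm:structure} forces its support to be large. Constants in $O(\cdot)$ depend only on $d$. Note that $R=K^{o(1)}$.

Let $r=K^{-(d+2)c}$. W.h.p.\ no hyperplane is within distance $r$ of $d+1$ edited samples. Indeed, the simplex spanned by such samples would have inradius at most $r$. The reciprocal of the inradius is the sum of the reciprocals of the altitudes, so some altitude would be at most $(d+1)r$. Conditioning on the opposite face shows that a given altitude is this small with probability at most $(d+1)r$. A union bound gives total probability at most $(d+1)^2N^{d+1}r\to0$.

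Work on this event and that of Lemma~\ref{lem:sample}. Suppose that an $L$-Lipschitz 3-layer network $g$ satisfies \eqref{eq:ft} with fewer than $qN/d\le N$ neurons. By Lemma~\ref{lem:sample}.3,
\begin{equation}\label{eq:support-upper}
\gamma(g\ne0)\le K^{-1+4c+o(1)}.
\end{equation}
Each first-layer hyperplane is within distance $r$ of at most $d$ edited samples. So some edited sample $x_*$ is within distance $r$ of at most $q-1$ of these hyperplanes. Let $V$ be a subspace of dimension $q-1$ containing their normals, and let $W=V^\perp$.

Take $(d+2)c<\beta$, so that $1/(4L)\le r/2$. For $v\in V$ with $|v|\le1/(4L)$, consider
\[
y\longmapsto g\Bigl(x_*+v+\frac r{2R}\,y\Bigr),\qquad y\in W,\quad|y|\le R.
\]
The argument of $g$ stays within distance $r$ of $x_*$. First-layer neurons whose hyperplanes are within distance $r$ of $x_*$ are constant in $y$. The others keep their activation state, so they are affine in $y$. The displayed function is therefore the restriction of a 2-layer network $G_v$ on $W$ with at most $N$ neurons. This network is $L$-Lipschitz on $\{|y|\le R\}$, and $|G_v(0)|\ge1/2-L|v|\ge1/4$.

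Apply the last assertion of Theorem~\ref{thm:structure} in $W$, with $m=N$ and $\tau_1=\tau_2=\sqrt{2\ln(2N)}$. For the standard Gaussian measure $\gamma_W$ on $W$, it gives
\[
\gamma_W(G_v\ne0)>\frac{\varphi(\tau_1+2)}{2^{11}N^4R^2L}\ge K^{-\beta-5c-o(1)}.
\]
The set $\{|y|>R\}$ has measure at most $K^{-2}$, and the density of $\gamma_W$ is at most one. For small $c$, the set $\{|y|\le R:G_v(y)\ne0\}$ thus has Lebesgue measure at least $K^{-\beta-5c-o(1)}$, uniformly in $v$.

Undo the scaling and integrate over $v$; when $q=1$ there is only the slice $v=0$. The part of $\{g\ne0\}$ within distance $r$ of $x_*$ has volume at least
\[
L^{-(q-1)}\Bigl(\frac r{2R}\Bigr)^{d-q+1}K^{-\beta-5c-o(1)}\ \ge\ K^{-q\beta-O(c)}.
\]
Since $|x_*|\le\sqrt d+\sqrt{3c\ln K}$, the density of $\gamma$ on this ball is at least $K^{-2c}$. Hence $\gamma(g\ne0)\ge K^{-q\beta-O(c)}$. As $q\beta<1$, this contradicts \eqref{eq:support-upper} when $c$ is small.\qed

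\subsection{Proof of Upper Bound on $m_3^\star$}\label{sec:three-upper}

\paragraph{The case $\beta<1$.}
Partition $T$, independently of the samples, into at most $N/(d-k+1)+2$ nonempty groups of size at most $d-k+1$, each with corrections of a single sign. The samples of a group $S$ lie in an affine subspace $\{\ell_1=\dots=\ell_k=0\}$, where the affine functions $\ell_a$ have orthonormal gradients and depend only on these samples.

Except with probability at most $NK^{-2c}$, every edited sample is at distance at least $K^{-2c}$ from the linear span of the others in its group. The dual basis then gives a vector $v$ with $|v|\le dK^{2c}$ and $v\cdot x_i=|z_i|$ for $i\in S$. With $\lambda=L/(2kN)$, define
\[
g_S(x)=\sigma\Bigl(v\cdot x-\lambda\sum_{a=1}^k|\ell_a(x)|\Bigr).
\]
This uses $2k+2$ neurons in the first layer and one in the second, and $g_S(x_i)=|z_i|$ for $i\in S$. If $3c<\beta$, the signed sum of the $g_S$ has Lipschitz constant at most $dK^{3c}+L/2\le L$.

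If $i\notin S$ and $|x_i|\le R$, then $g_S(x_i)\ne0$ requires $|\ell_a(x_i)|<\theta:=dK^{2c}R/\lambda$ for every $a$. Given the samples in $S$, these $k$ variables are independent Gaussians of variance one. So the probability is at most $\theta^k\le K^{-k\beta+O(c)}$. Since $k\beta>1$, a union bound over at most $NK$ pairs completes the proof for small $c$.

\paragraph{The case $\beta>1$.}
Write $t=x^{(1)}$ and $t_i=x_i^{(1)}$ for first coordinates. W.h.p.\ the numbers $t_i$ with $i\in T$ are at least $\Delta=K^{-3c}$ apart. Put $\lambda=L/\sqrt d$ and take $3c<\beta$, so that $\lambda\Delta\ge3$. The terms of
\[
g(x)=\sum_{i\in T}\operatorname{sign}(z_i)\,\sigma\bigl(|z_i|-\lambda|t-t_i|\bigr)
\]
have disjoint supports. So $g$ is $L$-Lipschitz and fits the edited samples. It is nonzero on some retained sample with probability at most $KN/\lambda$, which tends to zero if $c<\beta-1$.

To compute $g$ with few neurons, treat the two signs separately. Let $n=\lceil\sqrt N\rceil$. Sort the edited samples of one sign by $t_i$, and divide them into at most $n$ blocks of $n$ consecutive samples. Pad the last block with copies of its last sample, giving the copies correction zero. Index the $j$-th sample of block $b$ by $(b,j)$. Let $I_b$ be the smallest interval containing the first coordinates of block $b$, extended by $\Delta/3$ on both sides. These intervals are disjoint. For $j\in[n]$, define
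\begin{equation}\label{eq:fold}
h_j(t)=(-1)^b(t-t_{b,j}),\qquad\zeta_j(t)=|z_{b,j}|\qquad(t\in I_b).
\end{equation}
Extend both functions linearly between consecutive intervals, and by constants beyond the two extreme endpoints. They are all affine functions of the same first-layer neurons $\sigma(t-e)$, where $e$ ranges over the at most $2n$ endpoints.

The function $h_j$ has the same sign at both ends of each gap. Hence $|h_j|\ge\Delta/3$ outside the intervals, while $0\le\zeta_j\le1$ everywhere. It follows that
\[
\sigma\bigl(\zeta_j(t)-\lambda|h_j(t)|\bigr)=\sum_b\sigma\bigl(|z_{b,j}|-\lambda|t-t_{b,j}|\bigr).
\]
By \eqref{eq:tent}, the left side takes three second-layer neurons. Summing over $j$ and the two signs gives $g$ with at most $2(2n+3n)=10n$ neurons.\qed

\section{Extension to Deeper Networks}

With one more layer, the rate $O(\sqrt N)$ holds down to the exponent $1/d$ imposed by the data.

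\begin{proposition}\label{prop:four}
Fix $d\ge2$ and $\beta>1/d$. There is $c>0$ such that, if $N\le K^c$, then w.h.p.\ $m_4^\star\le8(d+1)\lceil\sqrt N\rceil$.
\end{proposition}

\begin{proof}
Keep $\lambda$, $\Delta$, $n$ and the blocks from the last construction in Section~\ref{sec:three-upper}. The terms of
\[
g(x)=\sum_{i\in T}\operatorname{sign}(z_i)\,\sigma\bigl(|z_i|-\lambda\|x-x_i\|_1\bigr)
\]
again have disjoint supports. So $g$ fits the edited samples and has Lipschitz constant at most $\lambda\sqrt d=L$. It is nonzero on some retained sample with probability at most $KN\lambda^{-d}$, which tends to zero if $c<d\beta-1$.

In addition to \eqref{eq:fold}, define $\xi_{j,a}(t)=x_{b,j}^{(a)}$ on $I_b$ for $a=2,\dots,d$, and extend it in the same way. As before,
\[
\sigma\Bigl(\zeta_j(t)-\lambda|h_j(t)|-\lambda\sum_{a=2}^d|x^{(a)}-\xi_{j,a}(t)|\Bigr)=\sum_b\sigma\bigl(|z_{b,j}|-\lambda\|x-x_{b,j}\|_1\bigr).
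\]
For each sign, the first layer uses at most $2n$ neurons for the endpoints and $2(d-1)$ to carry the other coordinates. For each $j$, the second layer uses $2d$ neurons for the absolute values and one for $\zeta_j$, and the third layer uses one. The total is at most $2(2n+2d+(2d+2)n)\le8(d+1)n$.
\end{proof}

\section{Conclusion}

The 2-layer and 3-layer rates of \citet{sohn2024} cannot be kept under a Lipschitz bound $K^\beta$ with $\beta<1$, even on Gaussian data. With 2 layers, the cost of retention is that of the cheaper of two devices: a cap made of one neuron or a slab made of three. With 3 layers, the rate $O(\sqrt N)$ is lost at the exponent $\beta=1$, and a fourth layer recovers it.

Our proofs use the exact retention required in \eqref{eq:ft}, and they need $K$ to exceed a power of $Nd$ that we have not optimized. We leave open the trade-off when a small error is allowed on the retained samples, and the 3-layer trade-off when $d$ grows with $K$.

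\begin{thebibliography}{99}

\bibitem[Baum(1988)]{baum1988}
E.~B. Baum. On the capabilities of multilayer perceptrons. \emph{Journal of Complexity}, 4(3):193--215, 1988.

\bibitem[Blumer et~al.(1989)]{blumer1989}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem[Bubeck et~al.(2020)]{bubeck2020}
S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.

\bibitem[Bubeck et~al.(2021)]{bubeck2021law}
S.~Bubeck, Y.~Li, and D.~Nagaraj. A law of robustness for two-layers neural networks. In \emph{COLT}, 2021.

\bibitem[Bubeck and Sellke(2021)]{bubeck2021universal}
S.~Bubeck and M.~Sellke. A universal law of robustness via isoperimetry. arXiv:2105.12806, 2021.

\bibitem[Chen et~al.(2021)]{chen2021}
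S.~Chen, A.~R. Klivans, and R.~Meka. Efficiently learning one hidden layer ReLU networks from queries. In \emph{NeurIPS}, 2021.

\bibitem[Davidson and Szarek(2001)]{davidson2001}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume~I, pages 317--366, 2001.

\bibitem[Donoho and Tanner(2009)]{donoho2009}
D.~L. Donoho and J.~Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{Journal of the AMS}, 22(1):1--53, 2009.

\bibitem[Goldberg and Jerrum(1995)]{goldberg1995}
P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.

\bibitem[Ongie et~al.(2020)]{ongie2020}
G.~Ongie, R.~Willett, D.~Soudry, and N.~Srebro. A function space view of bounded norm infinite width ReLU nets: The multivariate case. In \emph{ICLR}, 2020. arXiv:1910.01635.

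\bibitem[Safran(2026)]{safran2026}
I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem[Safran et~al.(2024)]{safran2024}
I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024.

\bibitem[Shmalo(2026)]{shmalo2026}
Y.~Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.

\bibitem[Sohn et~al.(2024)]{sohn2024}
J.-y. Sohn, D.~Kwon, S.~An, and K.~Lee. Memorization capacity for additive fine-tuning with small ReLU networks. In \emph{UAI}, 2024. arXiv:2408.00359.

\bibitem[Wang and Qu(2019)]{wang2019}
M.-X. Wang and Y.~Qu. Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293, 2019.

\bibitem[Yun et~al.(2019)]{yun2019}
C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.

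\bibitem[Zhang et~al.(2020)]{zhang2020}
J.~O. Zhang, A.~Sax, A.~Zamir, L.~Guibas, and J.~Malik. Side-tuning: A baseline for network adaptation via additive side networks. In \emph{ECCV}, 2020.

\end{thebibliography}
\end{document}
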